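\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A short proof of the heavy traffic limit theorems for a queue with
Poisson ON/OFF sources and finite-variance service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packet traffic is often described by independent stationary ON/OFF
sources that emit Poisson streams while ON. Let such sources feed an
initially empty first-in first-out (FIFO) queue whose service times are
i.i.d.\ with finite variance. Suppose that each of the two period
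distributions has either finite positive variance or a regularly varying
tail with exponent in $(1,2)$, and that the ratio of the tails has a limit
in $[0,\infty]$ if both are heavy. Dai proved that, in heavy traffic and
as the number of sources grows, the scaled queue length and workload
converge to a reflecting Gaussian process. If at least one tail is heavy,
time is also scaled, and the number of sources grows fast enough, the
limit is a reflecting fractional Brownian motion (FBM). We derive both
theorems from one short argument that uses only textbook results. It
reduces them to the variance of the ON time of a single source, whose
asymptotics we find by an orthogonal decomposition, without transforms.
The proof needs no densities, and it shows that the scaled queue length
and workload are asymptotically equal.
\end{abstract}

\section{Introduction}

Superpositions of ON/OFF sources with heavy-tailed periods are a standard
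explanation of long-range dependence in network traffic (see Taqqu
\emph{et al.}~\cite{TWS}, Heath \emph{et al.}~\cite{HRS}, Mikosch
\emph{et al.}~\cite{MRRS}). Much of the related queueing theory treats the
traffic as a fluid (e.g., D\c{e}bicki and Palmowski~\cite{DP},
Whitt~\cite{Whitt}). Dai~\cite{Dai} considered discrete packets of random
size that arrive in a Poisson stream during ON-periods, and obtained two
heavy traffic limits for the queue length and the workload: a reflecting
Gaussian process and a reflecting FBM. Our purpose is to give a simpler
proof of both results.

The proof in~\cite{Dai}, the only one we know, handles the two limits
separately. The first rests on a functional central limit theorem for the
discontinuous ON/OFF indicators, taken from~\cite{DP}, and this brings in
conditions on the densities of the periods. The second appeals to an
adaptation of the proof of Theorem~4 in~\cite{MRRS}, a theorem stated for
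unequal tail exponents. Both use the asymptotic variance of the ON time,
which was found in~\cite{TWS} by Laplace transforms and a Tauberian
argument. (When the ON tail dominates, this variance also follows from the
finer covariance estimate in~\cite{HRS}.) In addition, the queue length
and the workload are analyzed one at a time, the former with the help of a
fluid limit theorem for the busy time.

We use none of these results. Our proof consists of three lemmas.
\begin{enumerate}
\item The cumulative ON time of a source is Lipschitz. Under either
scaling each source therefore makes a uniformly small contribution, and
second moments alone give the Gaussian limit (Lemma~\ref{l:clt}).
\item The workload is an exact reflection of the net input, and one
two-sided inequality transfers its limit to the queue length
(Lemma~\ref{l:queue}).
\item If each period is first cut off at time $t$ and then centered, the
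centered ON time becomes a sum of bounded orthogonal terms plus a
negligible remainder. This gives its variance for all the tails considered
here, including equal exponents (Lemma~\ref{l:var}).
\end{enumerate}

The first two lemmas use known ideas. A central limit theorem for
triangular arrays together with a second moment bound for tightness is the
method of Mikosch \emph{et al.}~\cite{MRRS} under fast growth; see also
Dombry and Kaj~\cite{DK}. For central limit theorems applied directly to
cumulative inputs on a fixed time scale, see
Whitt~\cite[Section~7.2]{Whitt}. The use of one Poisson clock for all
sources is from~\cite{Dai}, and passing from workload to queue length is a
classical device (see~\cite[Chapter~9]{Whitt}). The centering in the third
lemma is the one behind Wald's second identity, and other renewal-reward
decompositions of the ON time appear in~\cite{DK,MRRS}. Our contribution
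is the reduction of both theorems to one argument, together with the
elementary derivation of the variance formula of~\cite{TWS}, which we have
not seen elsewhere.

We use the following notation. Put $\|f\|_K=\sup_{0\le t\le K}|f(t)|$, and
let $c\,\cdot$ denote the function $t\mapsto ct$. The symbol $\Rightarrow$
stands for weak convergence in the Skorohod $J_1$ topology on
$[0,\infty)$. For two sequences of processes, $X\approx Y$ means that
$\|X-Y\|_K\to0$ in probability for every $K$. Finally, $f\sim g$ means
$f/g\to1$.

Section~\ref{s:model} describes the model, Section~\ref{s:thm} states the
theorems, and Section~\ref{s:proof} contains the proofs.

\section{The queueing model}\label{s:model}

Call ON-periods type 1 and OFF-periods type 2. A period of type $i$ has
distribution $F_i$ on $(0,\infty)$, with tail $\bar F_i$, mean $\mu_i$ and
variance $\sigma_i^2$. For each $i$ we assume that
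\begin{equation}\label{e:tail}
\text{either}\quad \bar F_i(x)\sim x^{-\alpha_i}\ell_i(x)
\ \text{ with }\ 1<\alpha_i<2,
\quad\text{or}\quad 0<\sigma_i^2<\infty,
\end{equation}
where $\ell_i$ is slowly varying at infinity. Write
\[
m=\mu_1+\mu_2,\qquad \gamma=\mu_1/m,\qquad
r_i(x)=\int_x^\infty\bar F_i(y)\,dy .
\]

A source passes through periods $k=0,1,\dots$ with alternating types
$i_k$, lengths $\xi_k$ and starting times
$\tau_k=\xi_0+\dots+\xi_{k-1}$, where $\tau_0=0$. Given $i_0$, the lengths
are independent, and $\xi_k$ has distribution $F_{i_k}$ for $k\ge1$. The
source starts in equilibrium:
\begin{equation}\label{e:init}
P(i_0=i,\ \xi_0>x)=r_i(x)/m .
\end{equation}
This is the usual stationary construction (see~\cite{HRS}
or~\cite[Section~2]{DK}). The indicator $W(t)$ of being ON is stationary
with mean $\gamma$. For each $i$, the times $\tau_k$ with $k\ge1$ and
$i_k=i$ form a stationary renewal process. In particular, they have mean
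measure $dx/m$ on $(0,\infty)$, and their number in a unit interval has a
finite second moment that does not depend on the interval
(see~\cite[Chapter~V]{Asm}).

Let $W_1,\dots,W_N$ be copies of $W$, let $\Pi_1,\dots,\Pi_N$ be Poisson
processes with rate $\lambda>0$, and let $v(1),v(2),\dots$ be identically
distributed positive packet sizes with mean 1 and variance
$\sigma_v^2<\infty$. All of these are independent. The ON times, the
arrival process and the cumulative packet size are
\[
T_j(t)=\int_0^tW_j(s)\,ds,\quad T^N=\sum_{j=1}^NT_j,\quad
A^N(t)=\sum_{j=1}^N\Pi_j(T_j(t)),\quad V(k)=\sum_{l=1}^kv(l).
\]
Since $|T_j(t)-\gamma t|\le t$, we have
\begin{equation}\label{e:w}
w(t):=\Var T_1(t)\le t^2 .
\end{equation}

The system starts empty. The server takes packets in FIFO order and works
at rate $\mu$ whenever one is present. Let $B^N(t)$ be its busy time and
$D^N(t)$ the number of departures in $[0,t]$. The queue length and the
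workload are the nonnegative processes
\begin{equation}\label{e:QL}
Q^N=A^N-D^N,\qquad L^N=V(A^N)/\mu-B^N .
\end{equation}
The server idles only when $L^N=0$. At most one packet is partly served
at any time, so
\begin{equation}\label{e:fifo}
V(D^N(t))\le\mu B^N(t)\le V(D^N(t)+1).
\end{equation}

\section{Heavy traffic limit theorems}\label{s:thm}

The constants are those of~\cite{Dai,TWS}. In the first case
of~\eqref{e:tail}, let $a_i=\Gamma(2-\alpha_i)/(\alpha_i-1)$. In the
second, let $a_i=\sigma_i^2/2$, $\alpha_i=2$ and $\ell_i\equiv1$. As in
those papers, we assume that
\[
b=\lim_{x\to\infty}x^{\alpha_2-\alpha_1}\ell_1(x)/\ell_2(x)
\]
exists in $[0,\infty]$. Put $\alpha=\min(\alpha_1,\alpha_2)$ and
$H=(3-\alpha)/2$, and define $\pi>0$, $\ell$ and $F_*$ by
\begin{equation}\label{e:pi}
\begin{aligned}
\pi^2&=\frac{2(\mu_2^2a_1b+\mu_1^2a_2)}{m^3\,\Gamma(4-\alpha)},
&\quad \ell&=\ell_2,&\quad F_*&=F_2&\quad&\text{if }b<\infty,\\
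\pi^2&=\frac{2\mu_2^2a_1}{m^3\,\Gamma(4-\alpha)},
&\ell&=\ell_1,&F_*&=F_1&&\text{if }b=\infty .
\end{aligned}
\end{equation}

\subsection{The reflecting Gaussian limit}

\begin{condition}[heavy traffic]\label{c:one}
The service rate is $\mu=N\lambda\gamma+\theta\sqrt N$ for a fixed
$\theta>0$.
\end{condition}

Set $\tilde Q^N=Q^N/\sqrt N$ and $\tilde L^N=\mu L^N/\sqrt N$.

\begin{theorem}\label{t:one}
In the model of Section~\ref{s:model}, suppose that $b$ exists and that
Condition~\ref{c:one} holds. Then, as $N\to\infty$, we have
$\tilde Q^N\approx\tilde L^N$, and both processes converge weakly to
\[
\tilde Q(t)=\tilde A(\gamma t)+\lambda\tilde T(t)
-\tilde S(\lambda\gamma t)-\theta t+\tilde I(t)\ge0 .
\]
Here $\tilde I$ is nondecreasing, $\tilde I(0)=0$ and
$\int_0^\infty\tilde Q\,d\tilde I=0$. The processes $\tilde A$, $\tilde S$
and $\tilde T$ are independent. The first two are centered Brownian
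motions with variances $\lambda t$ and $\sigma_v^2t$ at time $t$. The
third is a continuous centered Gaussian process with stationary increments
and
\[
\Cov(\tilde T(s),\tilde T(t))=\tfrac12\big(w(s)+w(t)-w(|t-s|)\big).
\]
Its variance satisfies
\begin{equation}\label{e:var}
w(t)\sim\pi^2t^{2H}\ell(t)\qquad\text{as }t\to\infty,
\end{equation}
which reads $w(t)\sim\pi^2t$ when $\alpha=2$.
\end{theorem}

\begin{remark}
This contains Theorem~3.1 of~\cite{Dai}, where the $F_i$ are also assumed
to have densities with finite limits at $0$. (Densities force
$\sigma_i^2>0$.) Assumption~\eqref{e:tail} and the existence of $b$ are
used only for~\eqref{e:var}. For the convergence, finite means $\mu_1$ and
$\mu_2$ are enough.
\end{remark}

\subsection{The reflecting fractional Brownian limit}

Now let time be scaled by $R\to\infty$, let $N=N(R)$, and put
$d_R=(NR^{3-\alpha}\ell(R))^{1/2}$.

\begin{condition}[fast growth and heavy traffic]\label{c:two}
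We have $NR\bar F_*(R)\to\infty$, and the service rate is
$\mu=N\lambda\gamma+\theta(NR^{1-\alpha}\ell(R))^{1/2}$ for a fixed
$\theta>0$.
\end{condition}

Set $\tilde Q^R(t)=Q^N(Rt)/d_R$ and $\tilde L^R(t)=\mu L^N(Rt)/d_R$.

\begin{theorem}\label{t:two}
In the model of Section~\ref{s:model}, suppose that $b$ exists, that at
least one $\sigma_i^2$ is infinite, and that Condition~\ref{c:two} holds.
Then, as $R\to\infty$, we have $\tilde Q^R\approx\tilde L^R$, and both
processes converge weakly to
\[
\tilde Q_H(t)=\lambda\pi B_H(t)-\theta t+\tilde I_H(t)\ge0 .
\]
Here $\tilde I_H$ is nondecreasing, $\tilde I_H(0)=0$ and
$\int_0^\infty\tilde Q_H\,d\tilde I_H=0$. The process $B_H$ is a standard
FBM, that is, a continuous centered Gaussian process with covariance
$\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$.
\end{theorem}

\begin{remark}
This contains Theorem~3.2 of~\cite{Dai}. The theorems of~\cite{Dai} give
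the same limit law for the queue length and the workload. The relation
$\approx$ is stronger and yields their joint convergence to a single
process, that is, state space collapse.
\end{remark}

\section{Proof of the main theorems}\label{s:proof}

Besides the renewal facts recalled in Section~\ref{s:model}, we use
Lindeberg's central limit theorem, Donsker's theorem for random walks and
for the Poisson process, and the following standard results.
\begin{itemize}
\item[(K)] \emph{Kolmogorov's criterion}~\cite[Theorem~12.3]{Bil}.
Continuous processes $Z$ with $Z(0)=0$ form a tight family in $C[0,K]$ if
$E|Z(t)-Z(s)|^2\le C|t-s|^p$ on $[0,K]$ with common constants $C$ and
$p>1$.
\item[(S)] \emph{Skorohod's reflection lemma}~\cite[Theorem~6.1]{CY}. Let
$x$ be c\`adl\`ag with $x(0)=0$. Then $y(t)=-\inf_{s\le t}x(s)$ is the
unique nondecreasing c\`adl\`ag function with $y(0)=0$, $x+y\ge0$ and
$\int_0^\infty(x+y)\,dy=0$. The map $\Phi(x)=x+y$ is 2-Lipschitz for each
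$\|\cdot\|_K$.
\item[(R)] \emph{Regular variation}~\cite[Section~1.5]{BGT}. Let $f\ge0$
be locally bounded on $[0,\infty)$ and regularly varying with index
$\rho$. Then $tf(t)/|\rho+1|$ is asymptotic to $\int_0^tf$ if $\rho>-1$,
and to $\int_t^\infty f$ if $\rho<-1$. Also $f(t)\to0$ if $\rho<0$, and
$\sup_{x\le t}f(x)\sim f(t)\to\infty$ if $\rho>0$.
\end{itemize}

We treat the two scalings together. Consider a sequence of triples
$(N,R,d)$, where $R$ scales time and $d$ scales space; its index is
suppressed. Put $n=NR$ and $\mu=N\lambda\gamma+\theta d/R$, and define
\[
\hat T(t)=\frac{T^N(Rt)-\gamma nt}{d},\quad
\hat Q(t)=\frac{Q^N(Rt)}{d},\quad
\hat L(t)=\frac{\mu L^N(Rt)}{d},\quad
\hat w(t)=\frac{Nw(Rt)}{d^2}.
\]
In the next two lemmas we assume that, for some $\varepsilon\ge0$, some
$p>1$ and some function $\psi$,
\begin{gather}
n\to\infty,\qquad R/d\to0,\qquad d/n\to0,\qquad
\sqrt n/d\to\varepsilon,\label{e:S1}\\
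\hat w\to\psi\ \text{ pointwise},\qquad
\limsup\,\sup_{0<t\le K}\hat w(t)/t^p<\infty\ \text{ for every }K.
\label{e:S2}
\end{gather}

\begin{lemma}\label{l:clt}
Under \eqref{e:S1} and \eqref{e:S2}, $\hat T\Rightarrow G$, where $G$ is a
continuous centered Gaussian process with covariance
$\frac12(\psi(s)+\psi(t)-\psi(|t-s|))$, and hence with stationary
increments.
\end{lemma}

\begin{proof}
The sources are independent and stationary, so
$E|\hat T(t)-\hat T(s)|^2=\hat w(|t-s|)$. By \eqref{e:S2} and (K), the
processes $\hat T$ are tight in each $C[0,K]$. By polarization, their
covariances converge to the stated one. Any fixed linear combination of
values of $\hat T$ is a sum of $N$ independent centered terms, each
bounded by a constant times $R/d\to0$. By Lindeberg's theorem it converges
to the centered normal law with the limiting variance (by Chebyshev's
inequality if that variance is zero). This identifies the
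finite-dimensional limits.
\end{proof}

\begin{lemma}\label{l:queue}
Under \eqref{e:S1} and \eqref{e:S2}, $\hat Q\approx\hat L$, and both
converge weakly to $\Phi(X)$, where
\[
X(t)=\varepsilon\tilde A(\gamma t)+\lambda G(t)
-\varepsilon\tilde S(\lambda\gamma t)-\theta t .
\]
Here $\tilde A$ and $\tilde S$ are Brownian motions as in
Theorem~\ref{t:one}, and $\tilde A,\tilde S,G$ are independent.
\end{lemma}

\begin{proof}
\emph{Input.} Given $W_1,\dots,W_N$, the process $A^N$ is a sum of
independent Poisson processes, so it is Poisson with mean function
$\lambda T^N$. The queue is determined by $A^N$ and $V$. We may therefore
take $A^N=\Pi\circ T^N$, where $\Pi$ is a Poisson process with rate
$\lambda$ and $\Pi,V,T^N$ are independent. Put
\[
\hat\Pi(t)=\frac{\Pi(nt)-\lambda nt}{d},\qquad
\hat V(t)=\frac{V(\lfloor nt\rfloor)-\lfloor nt\rfloor}{d}.
\]
Donsker's theorem, Lemma~\ref{l:clt} and independence give
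\begin{equation}\label{e:joint}
(\hat\Pi,\hat V,\hat T)\Rightarrow
(\varepsilon\tilde A,-\varepsilon\tilde S,G).
\end{equation}
Let $Z$ be $\hat\Pi$ or $\hat V$. For any nonnegative processes $\varphi$,
which may depend on $Z$, and any constant $c\ge0$,
\begin{equation}\label{e:time}
\varphi\approx c\,\cdot\quad\text{implies}\quad
Z\circ\varphi\approx Z(c\,\cdot).
\end{equation}
Indeed, if $\|\varphi-c\,\cdot\|_K\le\delta\le1$, then
$\|Z\circ\varphi-Z(c\,\cdot)\|_K$ is at most the modulus of continuity
$\omega(\delta)$ of $Z$ on $[0,cK+1]$. Since $Z$ has a continuous weak
limit, $\lim_{\delta\downarrow0}\limsup P(\omega(\delta)>x)=0$ for each
$x>0$.

Write $\bar T,\bar A,\bar D$ for $T^N(R\,\cdot)/n$, $A^N(R\,\cdot)/n$,
$D^N(R\,\cdot)/n$. Since $d/n\to0$, \eqref{e:joint} and \eqref{e:time}
give in turn
\[
\bar T=\gamma\cdot{}+\frac dn\,\hat T\approx\gamma\,\cdot,\qquad
\bar A=\lambda\bar T+\frac dn\,\hat\Pi\circ\bar T
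\approx\lambda\gamma\,\cdot .
\]
Hence the scaled net input $\hat X(t)=(V(A^N(Rt))-\mu Rt)/d$ satisfies
\[
\hat X=\hat V\circ\bar A+\hat\Pi\circ\bar T+\lambda\hat T-\theta\,\cdot
\;\approx\;\hat V(\lambda\gamma\,\cdot)+\hat\Pi(\gamma\,\cdot)
+\lambda\hat T-\theta\,\cdot\;\Rightarrow\;X .
\]

\emph{Workload.} By \eqref{e:QL},
$\hat L(t)-\hat X(t)=\mu(Rt-B^N(Rt))/d$. This scaled idle time is
continuous, starts at 0, is nondecreasing, and grows only while
$\hat L=0$. So (S) and the continuous mapping theorem give
$\hat L=\Phi(\hat X)\Rightarrow\Phi(X)$.

\emph{Queue length.} Substituting \eqref{e:fifo} into \eqref{e:QL}, we get
\begin{equation}\label{e:sand}
\hat V\circ\bar A-\hat V\circ(\bar D+1/n)-1/d
\;\le\;\hat L-\hat Q\;\le\;
\hat V\circ\bar A-\hat V\circ\bar D .
\end{equation}
Note that $d\to\infty$ by \eqref{e:S1}, and that $0\le\bar D\le\bar A$.
Thus, with probability tending to one,
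\[
\|\hat Q\|_K\le\|\hat L\|_K+2\|\hat V\|_{\lambda\gamma K+1}+1 .
\]
The right side is bounded in probability, so
$\bar D=\bar A-(d/n)\hat Q\approx\lambda\gamma\,\cdot$. By \eqref{e:time},
both outer members of \eqref{e:sand} are then $\approx0$. Therefore
$\hat Q\approx\hat L$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:one}}

So far we have used only that $W$ is stationary with values in $[0,1]$.
The renewal structure enters in the next lemma.

\begin{lemma}\label{l:var}
If \eqref{e:tail} holds and $b$ exists, then
$w(t)\sim\pi^2t^{2H}\ell(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $\eta_i$ have distribution $F_i$, and put $g_i(x)=\int_0^xr_i(y)\,dy$.
We have $E(\eta_i\wedge x)=\mu_i-r_i(x)$ and, integrating by parts,
\begin{equation}\label{e:parts}
E(\eta_i\wedge x)^2=\int_0^x2y\bar F_i(y)\,dy=2g_i(x)-2xr_i(x).
\end{equation}
During a period of type $i$, the value of $W-\gamma$ is $c_i$, where
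$c_1=\mu_2/m$ and $c_2=-\mu_1/m$. Fix $t$. Then
\[
T_1(t)-\gamma t=\sum_{k\ge0}y_k,\qquad
y_k=c_{i_k}\big(\xi_k\wedge(t-\tau_k)^+\big).
\]
Put $e_0=0$ and, for $k\ge1$,
\[
e_k=E[y_k\mid i_0,\xi_0,\dots,\xi_{k-1}]
=c_{i_k}\big(\mu_{i_k}-r_{i_k}(t-\tau_k)\big)\,1\{\tau_k\le t\}.
\]
Almost surely, only finitely many $y_k$ and $e_k$ are nonzero. We split
$\sum y_k$ into $\sum(y_k-e_k)$ and $\sum e_k$.

\emph{The orthogonal part.} The variables $y_k-e_k$, $k\ge0$, are bounded
and orthogonal in $L^2$. From \eqref{e:init}, and from the mean measure
$dx/m$ of the starting times of each type,
\[
Ey_0^2=\sum_{i=1}^2\frac{c_i^2}{m}\int_0^t2xr_i(x)\,dx,\qquad
\sum_{k\ge1}E(y_k-e_k)^2
=\sum_{i=1}^2\frac{c_i^2}{m}\int_0^t\Var(\eta_i\wedge x)\,dx .
\]
These are finite, so $\sum(y_k-e_k)$ converges in $L^2$. Adding them and
using \eqref{e:parts}, we obtain
\begin{equation}\label{e:main}
\Big\|\sum_k(y_k-e_k)\Big\|_{L^2}^2=\sum_{i=1}^2\frac{c_i^2}{m}\,u_i(t),
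\qquad
u_i(t)=\int_0^t\big[2g_i(x)-(\mu_i-r_i(x))^2\big]\,dx .
\end{equation}

\emph{The remainder.} The numbers $c_{i_k}\mu_{i_k}=\pm\mu_1\mu_2/m$
alternate in sign, so they cancel in pairs. Let $\nu_q$ count the $k\ge1$
with $\tau_k\in(t-q-1,t-q]$. Since $|c_i|\le1$ and $r_i$ is nonincreasing,
\[
\Big|\sum_ke_k\Big|\le\frac{\mu_1\mu_2}{m}
+\sum_{q=0}^{\lfloor t\rfloor}\big(r_1(q)+r_2(q)\big)\nu_q .
\]
The $\nu_q$ are bounded in $L^2$ uniformly in $q$ and $t$, and
$\sum_{q=0}^{\lfloor t\rfloor}r_i(q)\le\mu_i+g_i(t)$. So, for a constant
$C$ independent of $t$,
\begin{equation}\label{e:rem}
\Big\|\sum_ke_k\Big\|_{L^2}\le C\big(1+g_1(t)+g_2(t)\big).
\end{equation}

\emph{Asymptotics.} If $\sigma_i^2<\infty$, then $2g_i(t)\to E\eta_i^2$
and so $u_i(t)\sim\sigma_i^2t$. Otherwise (R) gives successively
\[
r_i(t)\sim\frac{t^{1-\alpha_i}\ell_i(t)}{\alpha_i-1},\qquad
g_i(t)\sim\frac{t\,r_i(t)}{2-\alpha_i}\to\infty,\qquad
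u_i(t)\sim\frac{2t\,g_i(t)}{3-\alpha_i},
\]
and in particular $g_i(t)=o(t)$. In both cases, by the definition of
$a_i$,
\[
u_i(t)\sim\frac{2a_i}{\Gamma(4-\alpha_i)}\,t^{3-\alpha_i}\ell_i(t)
\qquad\text{and}\qquad (1+g_i(t))^2=o(u_i(t)).
\]
The triangle inequality in $L^2$, with \eqref{e:main} and \eqref{e:rem},
now yields
\[
w(t)\sim\big(\mu_2^2u_1(t)+\mu_1^2u_2(t)\big)/m^3 .
\]
The ratio of $t^{3-\alpha_1}\ell_1(t)$ to $t^{3-\alpha_2}\ell_2(t)$ tends
to $b$, so the lemma follows from \eqref{e:pi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
Take $R=1$ and $d=\sqrt N$. Then \eqref{e:S1} holds with $\varepsilon=1$.
Since $\hat w=w$, \eqref{e:w} gives \eqref{e:S2} with $\psi=w$ and $p=2$.
Lemmas~\ref{l:clt} and~\ref{l:queue} give the convergence and the relation
$\tilde Q^N\approx\tilde L^N$, with $\tilde T=G$ and $\tilde Q=\Phi(X)$.
The process $\tilde I=\Phi(X)-X$ has the stated properties by (S), and
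\eqref{e:var} is Lemma~\ref{l:var}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:two}}

Here $1<\alpha<2$. Take $d=d_R$ along any sequence $R\to\infty$. The
service rate in Condition~\ref{c:two} is $N\lambda\gamma+\theta d/R$, and
by that condition and (R),
\[
\frac{d^2}{R^2}\sim NR\bar F_*(R)\to\infty,\qquad
\frac{d^2}{n^2}=\frac{R^{1-\alpha}\ell(R)}{N}\to0,\qquad
\frac{d^2}{n}=R^{2-\alpha}\ell(R)\to\infty .
\]
So \eqref{e:S1} holds with $\varepsilon=0$. By Lemma~\ref{l:var},
\[
\hat w(t)=\frac{w(Rt)}{R^{2H}\ell(R)}\to\pi^2t^{2H}=:\psi(t).
\]
Fix $p\in(1,2H)$, and let $f(x)=w(x)/x^p$ with $f(0)=0$. This function is
locally bounded by \eqref{e:w}, and regularly varying with index $2H-p>0$
by Lemma~\ref{l:var}. Hence (R) gives
\[
\sup_{0<t\le K}\frac{\hat w(t)}{t^p}
=\frac{\hat w(K)}{K^p}\cdot\frac{\sup_{x\le KR}f(x)}{f(KR)}
\to\pi^2K^{2H-p},
\]
which completes the verification of \eqref{e:S2}. Lemmas~\ref{l:clt}
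and~\ref{l:queue} therefore apply, with $G=\pi B_H$ and
$X(t)=\lambda\pi B_H(t)-\theta t$. By (S), the processes
$\tilde Q_H=\Phi(X)$ and $\tilde I_H=\Phi(X)-X$ have the stated
properties. \qed

\begin{thebibliography}{99}

\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed.,
Springer, New York, 2003.

\bibitem{Bil} P. Billingsley, \emph{Convergence of Probability Measures},
Wiley, New York, 1968.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular
Variation}, Cambridge University Press, 1987.

\bibitem{CY} H. Chen and D. D. Yao, \emph{Fundamentals of Queueing
Networks}, Springer, New York, 2001.

\bibitem{Dai} W. Dai, Heavy traffic limit theorems for a queue with
Poisson ON/OFF long-range dependent sources and general service time
distribution, arXiv:1105.1363, 2011.

\bibitem{DP} K. D\c{e}bicki and Z. Palmowski, On-off fluid models in heavy
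traffic environment, \emph{Queueing Systems} 33 (1999), 327--338.

\bibitem{DK} C. Dombry and I. Kaj, The on-off network traffic model under
intermediate scaling, arXiv:1008.2472, 2010.

\bibitem{HRS} D. Heath, S. Resnick and G. Samorodnitsky, Heavy tails and
long range dependence in on/off processes and associated fluid models,
\emph{Mathematics of Operations Research} 23 (1998), 145--165.

\bibitem{MRRS} T. Mikosch, S. Resnick, H. Rootz\'en and A. Stegeman, Is
network traffic approximated by stable L\'evy motion or fractional
Brownian motion?, \emph{Annals of Applied Probability} 12 (2002), 23--68.

\bibitem{TWS} M. S. Taqqu, W. Willinger and R. Sherman, Proof of a
fundamental result in self-similar traffic modeling, \emph{Computer
Communication Review} 27 (1997), 5--23.

\bibitem{Whitt} W. Whitt, \emph{Stochastic-Process Limits}, Springer, New
York, 2002.

\end{thebibliography}
\end{document}
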